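\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title{Symmetry and the Nyquist Rate for Reconstruction\\ from Random Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a signal range over an irreducible variety of dimension $d=o(n)$ in $n$-space, invariant under a group that permutes the coordinates transitively. We show that $(1+o(1))d$ random coordinates determine almost all the others up to finitely many choices, unless some set of $O(n/d)$ coordinates has only $O(d)$ translates under the group. When such a set exists, the conclusion fails for an invariant linear space. This characterizes the symmetries that force reconstruction at the Nyquist rate. The criterion covers shift-invariant signals whose length has no divisor of order $d$, doubly transitive models, and exchangeable arrays. It holds for all matroids, hence also for linear codes over every field.
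\end{abstract}

\section{Introduction}
\subsection{Compressed Sensing, Randomness, and the Nyquist Rate}
A signal on a $d$-dimensional variety $\X\subseteq\CC^n$ is determined by $d+1$ generic linear measurements \cite[Theorem 5]{KT}; see also \cite{BGMV}. Often, however, one can only observe some of its coordinates, such as time samples or matrix entries. Kir\'aly and Theran \cite{KT} proposed to extend the Nyquist theorem to this setting. They showed that observing each coordinate with probability $C\coh(\X)\log n$ leaves finitely many candidates for a generic signal. Here the \emph{coherence} $\coh(\X)\ge d/n$ is the infimum, over smooth points, of the largest diagonal entry of the orthogonal projection onto the tangent space. They asked for which signal spaces the logarithm can be removed, and what rate is needed if only a fraction of the coordinates has to be recovered.

The best answer one could hope for is the \emph{Nyquist rate} $d/n$, that is, one sample per degree of freedom. We determine when the symmetry of the signal space guarantees this rate, throughout the compressed regime $d=o(n)$.

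Sharp thresholds are known for particular varieties, such as distance matrices \cite{LNPR,PP} and low-rank tensors \cite{HT}. Karger's sampling theorem \cite{Karger} applies to all matroids, but it has a logarithmic factor. The closest earlier work is in coding theory. Kudekar et al.\ \cite{KKMPSU} proved that doubly transitive linear codes achieve the capacity of the erasure channel when $d/n$ tends to a limit in $(0,1)$. Kumar, Calderbank and Pfister \cite{KCP} weakened the symmetry assumption. That method needs the stabilizer of a coordinate to have large orbits, and it does not locate the threshold within a factor $1+o(1)$ when $d/n$ is polynomially small. For Reed--Muller codes, ranges of vanishing rates have been treated using their special structure \cite{ASW,RM26}.

\subsection{The Sampling Model}
Let $\X\subseteq\CC^n$ be an irreducible variety of dimension $d\ge1$, and let $x\in\X$ be generic. Real varieties are covered by complexification. We observe $x_i$ for $i\in S$, where $S\subseteq[n]$ contains each index independently with probability $\rho$, the \emph{sampling rate}. The \emph{fiber} is the set of points of $\X$ that agree with $x$ on $S$. As in \cite{KT}, reconstruction is up to finitely many choices: a coordinate is \emph{determined} if it takes finitely many values on the fiber.

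We assume that $\X$ is invariant under a transitive group $G$ of permutations of the coordinates. The signal $x$ need not have any symmetry. The group enters through one number.

\begin{Def}
For $U\subseteq[n]$, let $e(U)$ be the number of distinct sets $gU$ with $g\in G$. The \emph{block gap} of $G$ in dimension $d$ is
\[
\kappa(G,d)=\min_{\emptyset\ne U\subseteq[n]}\ \max\left\{\frac{|U|}{n/d},\ \frac{e(U)}{d}\right\}.
\]
\end{Def}
The translates of $U$ cover $[n]$, so $|U|\,e(U)\ge n$. Together with the choices $U=[n]$ and $|U|=1$, this gives
\begin{equation}\label{eq:kappa}
1\le\kappa(G,d)\le\min\{d,\ n/d\}.
\end{equation}

\subsection{Main theorem: symmetry and reconstruction}
\begin{Thm}\label{thm:main}
For every $\eta\in(0,1)$ there is a $K$ with the following property. Let $\X\subseteq\CC^n$ be an irreducible variety of dimension $d$, invariant under a transitive group $G$ with $\kappa(G,d)\ge K$.
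\begin{enumerate}
\item[(a)] If $\rho\ge(1+\eta)d/n$, then with probability at least $1-\eta$, at least $(1-\eta)n$ coordinates are determined and the fiber has dimension at most $\eta d$.
\item[(b)] If $\rho\le(1-\eta)d/n$, then with probability at least $1-\eta$, at most $\eta n$ coordinates are determined.
\end{enumerate}
\end{Thm}

The constant $K$ is independent of the group and of the degree and coherence of $\X$. The ratio $d/n$ may be arbitrarily small. In case (a), a further $\lfloor\eta d\rfloor+1$ generic linear measurements determine all of $x$ uniquely, by \cite[Theorem 5]{KT} applied to the fiber.

The condition on the group is necessary.

\begin{Thm}\label{thm:converse}
Let $G$ be transitive with $\kappa(G,d)\le K$. There is a $G$-invariant linear space $\X$ with $d/K\le\dim\X\le Kd$ such that, at every rate $\rho=s\dim\X/n\le1/2$, each coordinate is undetermined with probability at least $4^{-sK^2}$.
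\end{Thm}

So for a sequence of transitive groups and $d=o(n)$, \emph{all invariant varieties of dimension $\Theta(d)$ have a sharp threshold at their Nyquist rate if and only if $\kappa(G,d)\to\infty$}.

\subsection{Applications}
\paragraph{Symmetric signal spaces}
The block gap is easy to compute for the usual symmetries.

\begin{Thm}\label{thm:examples}
Consider a sequence of irreducible varieties $\X\subseteq\CC^n$ of dimension $d$, with $d\to\infty$ and $d=o(n)$. For every $\eta$, conclusions (a) and (b) eventually hold in each of the following cases.
\begin{enumerate}
\item[(i)] $\X$ is invariant under the cyclic shift, or any transitive abelian group, and for each fixed $K$ the length $n$ eventually has no divisor in $[d/K,Kd]$. This includes all prime lengths.
\item[(ii)] $\X$ is invariant under a doubly transitive group.
\item[(iii)] For fixed $k$, the coordinates are indexed by $[m]^k$ and $\X$ is invariant under $\Sym(m)^k$, or they are indexed by the $k$-subsets of $[m]$ and $\X$ is invariant under $\Sym(m)$; and each ratio $d/m^j$, $0\le j\le k$, tends to $0$ or to $\infty$.
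\end{enumerate}
\end{Thm}

Case (i) is a Nyquist theorem for nonlinear classes of time signals. Case (iii) includes the $m\times m$ matrices of rank $r$ and the distance matrices of $m$ points in $r$-space, when $r\to\infty$ and $r=o(m)$.

\paragraph{Parametric shift-invariant signals}
Call $\X$ \emph{parametric} if it is unirational, that is, the closure of the image of a rational map from an affine space. For such models a short, separate argument gives an exact companion to (i).

\begin{Thm}\label{thm:exact}
Let $\X\subseteq\CC^n$ be parametric, of dimension $d$, and invariant under the cyclic shift. Then $\coh(\X)=d/n$. If $n$ is prime, then every set of $d$ coordinates determines a generic signal up to finitely many choices.
\end{Thm}

\subsection{Blocks and the logarithmic term}
Kir\'aly and Theran explain their logarithm by a coupon collector's example: a signal that is constant on each of $d$ blocks of $n/d$ coordinates. Theorem~\ref{thm:converse} is that example with overlapping blocks. Theorem~\ref{thm:main} says that a group admitting no such example admits no other counterexample, linear or not.

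The exceptional $\eta n$ coordinates cannot be dropped from Theorem~\ref{thm:main}. For matrices of rank $r\to\infty$ with $r=o(\log m)$, a sample at any fixed multiple of the Nyquist rate misses a whole row with high probability.

Here is the idea of the proof. If the threshold is not sharp, some bounded set of extra observations noticeably improves the chance of determining each coordinate in a set $B$ of size $\Theta(n/d)$. For an extremal $B$, this advantage can be passed from a translate of $B$ to any translate that overlaps it substantially. The total cost of these transfers, measured in rank, is small however many are made. If the block gap is large, chains of overlapping translates reach far. The advantage then spreads to almost all coordinates at small cost, which contradicts a dimension count.

\section{Symmetry and Signal Reconstruction}
\subsection{Matroids and Bounds on Rank}
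For $A\subseteq[n]$, let $\rk A$ be the dimension of the projection of $\X$ to the coordinates in $A$. This is the rank function of the algebraic matroid of $\X$; see \cite{KRT}. Write $\cl$ for its closure operator, and put $\rk(A\mid S)=\rk(A\cup S)-\rk S$. For a generic signal, the fiber has dimension $d-\rk S$ and the determined coordinates are those in $\cl S$.

In this section we work with an arbitrary matroid of rank $d\ge1$ on $[n]$, with a transitive group $G$ of automorphisms.

\begin{Def}
Put $\alpha=d/n$. The \emph{mass} of $A\subseteq[n]$ is $\mu(A)=\alpha|A|$. The random set $S_s$ contains each element independently with probability $q_s=1-e^{-s\alpha}$. The \emph{recovery profile} is $\theta(s)=\PP(y\in\cl S_s)$, which does not depend on $y\in[n]$.
\end{Def}

The union of independent copies of $S_s$ and $S_t$ is distributed as $S_{s+t}$. For every set function $f$,
\begin{equation}\label{eq:russo}
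\frac{\mathrm d}{\mathrm ds}\EE f(S_s)=\alpha\sum_{z\in[n]}\EE\big[f(S_s\cup\{z\})-f(S_s)\big].
\end{equation}
The first identity below is the area theorem of coding theory \cite{AKB}. As in \cite{KKMPSU}, it will locate the threshold once we know that the threshold is sharp.

\begin{Lem}\label{lem:area}
We have $\int_0^\infty(1-\theta)=1$ and $1-\theta(s)\le2^{-\lfloor s/2\rfloor}$. If $S=S_s$, a random set $W$, and a uniform $y\in[n]$ are independent, then for every $w>0$,
\begin{equation}\label{eq:cheap}
\PP\big(y\in\cl(S\cup W)\big)\le\theta(s+w)+\frac{\EE\rk(W\mid S)}{wd}.
\end{equation}
\end{Lem}
\begin{proof}
By \eqref{eq:russo}, the derivative of $\EE\rk S_s$ is $d(1-\theta(s))$. This gives the integral. As $\theta$ is increasing, $1-\theta(2)\le1/2$, and independent copies of $S_2$ give the tail bound.

For an independent copy $Y$ of $S_w$, we get $\EE\rk(Y\mid S)\ge wd(1-\theta(s+w))$. On the other hand,
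\[
\rk(Y\mid S)\le\rk(W\mid S)+|Y\setminus\cl(S\cup W)|,
\]
and the last term has mean at most $wd\,\PP(y\notin\cl(S\cup W))$.
\end{proof}

The next lemma bounds the cost of a chain of likely deductions, whatever its length.

\begin{Lem}\label{lem:chain}
Let $S$ be a random set. Let $W_0$ be a fixed set and $y_1,y_2,\dots$ a fixed finite sequence such that $\PP(y_h\notin\cl(S\cup W_0\cup\{y_1,\dots,y_{h-1}\}))\le\pi$ for all $h$. Then $\EE\rk(\{y_1,y_2,\dots\}\mid S\cup W_0)\le\pi d$.
\end{Lem}
\begin{proof}
The rank counts the indices $h$ for which the stated event occurs. It can occur only if $y_h\notin\cl\{y_1,\dots,y_{h-1}\}$. This condition does not involve $S$ and holds for at most $d$ indices.
\end{proof}

The third lemma is a matroid version of the pinning argument \cite{Montanari}.

\begin{Lem}\label{lem:pin}
Let $T,T_1,\dots,T_k$ be independent, identically distributed random sets. Let $V=T_1\cup\dots\cup T_\ell$, where $\ell$ is independent and uniform in $\{0,\dots,k-1\}$. For all fixed $A,Z\subseteq[n]$,
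\[
\PP\big(T\subseteq\cl(A\cup V\cup Z),\ T\not\subseteq\cl(A\cup V)\big)\le|Z|/k.
\]
\end{Lem}
\begin{proof}
The difference $\rk(T\mid A\cup V)-\rk(T\mid A\cup V\cup Z)$ is nonnegative, and it is at least one on the event. It equals $\rk(Z\mid A\cup V)-\rk(Z\mid A\cup V\cup T)$. Replacing $T$ by $T_{\ell+1}$ preserves its mean. The sum over $\ell$ then telescopes to at most $|Z|$.
\end{proof}

\subsection{Sprinkling}
A family of sets is \emph{increasing} if it is closed under taking supersets. We use two facts from the Appendix. By Lemma~\ref{lem:boost}, a consequence of Bourgain's theorem, a sample has a fair chance of containing a bounded set that makes a given increasing event almost certain. By Lemma~\ref{lem:spread}, adding a bounded subset of an independent sample cannot make a rare event likely.

We combine them to show that a small sample $Y$ makes a positive fraction of a collection of events almost certain. It is essential that $\varepsilon$ below does not depend on $t$ or $\xi$. A subscript on $\PP$ indicates which variable is averaged.

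\begin{Prop}\label{prop:sprinkle}
Given $0<a<s$ and $c,\pi\in(0,1)$, there is an $\varepsilon>0$ such that for all $t,\xi\in(0,1)$ there are $\gamma,\alpha_0>0$ and $k\in\mathbb N$ with the following property. Let $\alpha\le\alpha_0$. Let $S=S_s$, $Y=S_t$ and a random index $i$ be independent. Let $\cA_i\subseteq\cB_i$ be increasing families such that
\begin{enumerate}
\item[(1)] $\PP(S_a\in\cB_i)\ge c$ for every value of $i$;
\item[(2)] $\PP_{i,S}(S\in\cB_i\setminus\cA_i)\le\varepsilon$;
\item[(3)] $\PP_{i,S}(S\cup Z\in\cB_i,\ S\notin\cB_i)\le|Z|/k$ for every $Z\subseteq[n]$.
\end{enumerate}
Then with probability at least $1-\xi$ over $Y$,
\[
\PP_i\big(\PP_S(S\cup Y\in\cA_i)\ge1-3\pi\big)\ge\gamma.
\]
\end{Prop}
\begin{proof}
Take $j,\gamma_0$ from Lemma~\ref{lem:boost} with parameters $(a,s,c,\pi)$. Put $C=(1+2/s)^j$ and $\varepsilon=(\pi\gamma_0/2)^2/C$.

Call a set $T$ of size at most $j$ \emph{atypical} for $i$ if $\PP_S(S\cup T\in\cB_i\setminus\cA_i)>\pi$. From an independent copy of $S_1$, select an atypical subset if there is one, and $\emptyset$ otherwise. Applying Lemma~\ref{lem:spread} for each $i$, then Jensen's inequality and (2), we get
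\[
\pi\,\PP_{i,S_1}(S_1\text{ has a subset atypical for }i)\le\sqrt{C\varepsilon}=\pi\gamma_0/2.
\]
Call $T$ a \emph{certificate} for $i$ if $|T|\le j$, if $\PP_S(S\cup T\in\cB_i)\ge1-\pi$, and if no subset of $T$ is atypical for $i$. By (1), the choice of $\gamma_0$, and the last display, $S_1$ contains a certificate for the random index $i$ with probability at least $\gamma_0/2$. By thinning, see \eqref{eq:thin}, the set $S_{t/2}$ contains one with probability at least $4\gamma$, where $\gamma=\gamma_0(t/2)^j/8$.

Let $\cW$ be the increasing family of sets $A$ with $\PP_i(A\text{ contains a certificate for }i)\ge2\gamma$. Then $\PP(S_{t/2}\in\cW)\ge2\gamma$. Lemma~\ref{lem:boost}, with parameters $(t/2,t,2\gamma,\xi/2)$, gives a constant $j'$ and a fixed set $Z$ with
\[
|Z|\le j',\qquad\PP(Y\cup Z\in\cW)\ge1-\xi/2.
\]

It remains to remove $Z$. If $Y\cup Z$ contains a certificate for $i$, choose one and let $T_i$ be its intersection with $Y$. Otherwise put $T_i=\emptyset$. Let $\cE_i=\{A:A\cup Z\in\cB_i,\ A\notin\cB_i\}$. By Lemma~\ref{lem:spread} and (3),
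\[
\PP_{i,S,Y}(S\cup T_i\in\cE_i)\le\sqrt{Cj'/k}\le\pi\gamma\xi/2,
\]
where $k$ is chosen to make the last inequality hold. By Markov's inequality, with probability at least $1-\xi$ we have both $Y\cup Z\in\cW$ and $\PP_i(\PP_S(S\cup T_i\in\cE_i)>\pi)\le\gamma$.

For such $Y$, there is a set of indices of probability at least $\gamma$ for which $T_i$ comes from a certificate and $\PP_S(S\cup T_i\in\cE_i)\le\pi$. The certificate lies in $T_i\cup Z$, so $\PP_S(S\cup T_i\in\cB_i)\ge1-2\pi$. Since $T_i$ is not atypical, $\PP_S(S\cup T_i\in\cA_i)\ge1-3\pi$. Finally, $T_i\subseteq Y$ and $\cA_i$ is increasing.
\end{proof}

\subsection{The Main Theorem}
We prove Theorem~\ref{thm:main} in the following form.

\begin{Thm}\label{thm:matroid}
Along every sequence of matroids with transitive automorphism groups $G$ and $\kappa(G,d)\to\infty$, we have $\theta(s)\to0$ for $s<1$ and $\theta(s)\to1$ for $s>1$.
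\end{Thm}

For the matroid of a linear code over any field, this says that the code achieves erasure capacity under symbolwise decoding, within a factor $1+o(1)$ of its vanishing rate.

\begin{proof}
We suppress the index of the sequence. Constants do not depend on it, and ``eventually'' means for all but finitely many terms. By \eqref{eq:kappa}, $d\to\infty$ and $\alpha\to0$.

It suffices to show that every subsequence has a further subsequence satisfying the conclusion. By Helly's selection theorem, we may therefore assume that $\theta$ converges pointwise to an increasing function $\theta_\infty$. If $\theta_\infty$ takes a value in $(0,1)$ at no more than one point, it is a step function. Lemma~\ref{lem:area} and dominated convergence then place the step at $1$, as required.

Suppose instead that $0<\theta_\infty(a)\le\theta_\infty(b)<1$ for some $0<a<b$. We derive a contradiction. By Fatou's lemma, $\liminf\theta'(s)<\infty$ for almost every $s$. Choose such an $s\in(a,b)$ at which $\theta_\infty$ is continuous, and pass to a subsequence on which
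\begin{equation}\label{eq:deriv}
\theta'(s)\le K_0
\end{equation}
for a constant $K_0$. Put $S=S_s$ and $c=\theta_\infty(a)/2$. The \emph{gain} of $y$ from $Z$ is
\[
\Delta(y,Z)=\PP\big(y\in\cl(S\cup Z)\setminus\cl S\big)=\PP\big(y\in\cl(S\cup Z)\big)-\theta(s).
\]
Call a sequence of sets \emph{bounded} if their sizes are bounded, and \emph{large} if their masses are bounded away from zero. Let $\beta$ be the supremum of the numbers $\beta'$ for which, along some subsequence, some bounded $Z$ gives gain at least $\beta'$ to every element of some large set.

\medskip\noindent\textbf{Step 1: $\beta>0$.}
Choose $t_1,\pi_1\in(0,1)$ with $\theta_\infty(s+t_1)<1-5\pi_1$, and fix $y$. By Lemma~\ref{lem:boost}, there are constants $j_1,\gamma_1$ such that, with probability at least $\gamma_1$, a copy of $S_1$ contains a set $T$ with
\[
|T|\le j_1,\qquad\PP_S\big(y\in\cl(S\cup T)\big)\ge1-\pi_1.
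\]
Condition on this event and select such a set. The resulting random set $T$ satisfies $\PP(z\in T)\le\alpha/\gamma_1$ for all $z$.

Take $\varepsilon_1$ and $k_1$ from Proposition~\ref{prop:sprinkle}, with parameters $(a,s,c^{j_1},\pi_1)$ and $(t,\xi)=(t_1,\pi_1)$. Form $V$ from copies of $T$ as in Lemma~\ref{lem:pin}, with $k=k_1$. For $i=(T,V)$, put
\[
\cA_i=\{Q:T\subseteq\cl Q\},\qquad\cB_i=\{Q:T\subseteq\cl(Q\cup V)\}.
\]
Condition (1) holds eventually by Harris's inequality, and (3) holds by Lemma~\ref{lem:pin}. Suppose that (2) holds too. Then, with probability at least $1-\pi_1$ over $Y=S_{t_1}$, some value of $T$ has $\PP_S(T\subseteq\cl(S\cup Y))\ge1-3\pi_1$. For such $Y$ we get $\PP_S(y\in\cl(S\cup Y))\ge1-4\pi_1$. Hence $\theta(s+t_1)\ge1-5\pi_1$, which is eventually false.

So (2) eventually fails. There is then a value $Z$ of $V$, of size at most $j_1k_1$, with
\[
\varepsilon_1<\PP_{T,S}\big(T\subseteq\cl(S\cup Z),\ T\not\subseteq\cl S\big)\le\sum_z\PP(z\in T)\,\Delta(z,Z).
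\]
Elements with gain below $\varepsilon_1/(2j_1)$ contribute at most $\varepsilon_1/2$. The other elements therefore have total mass at least $\gamma_1\varepsilon_1/2$. Thus $\beta>0$.

\medskip
We now fix constants, in this order. Choose $w\in(0,1)$ with
\begin{equation}\label{eq:w}
\theta_\infty(s+w)<\theta_\infty(s)+\beta/4.
\end{equation}
Put $\pi=w\beta/20$. Take $\varepsilon$ from Proposition~\ref{prop:sprinkle} with parameters $(a,s,c,\pi)$, and put $\delta=\min\{\varepsilon/5,\beta/10\}$.

\medskip\noindent\textbf{Step 2: an extremal set.}
Pass to a subsequence on which a set $Z_0$ of constant size gives gain at least $\beta-\delta$ to every element of a large set $B_0$. Put $F=\cl(S\cup Z_0)$ and
\[
R(A)=\EE\rk(A\cap F\mid S).
\]
This function is increasing in $A$ and takes values in $[0,|Z_0|]$. Let $R_*$ be the infimum of the numbers $r$ for which, along some subsequence, some large $A\subseteq B_0$ has $R(A)\le r$. Pass to a subsequence with a large $B\subseteq B_0$ satisfying $R(B)\le R_*+\delta$. Shrinking $B$, assume that $\mu(B)\le1$.

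For $g\in G$, call a set $A$ a \emph{key for $g$} if
\begin{equation}\label{eq:key}
\PP\big(y\in\cl(S\cup gZ_0)\cap\cl(S\cup A)\big)\ge\theta(s)+\beta-3\delta\qquad\text{for all }y\in gB.
\end{equation}
The set $gZ_0$ is a key for $g$. Moreover:
\begin{quote}
$(*)$ For every constant $\lambda'>0$, eventually, for all $g\in G$, every $A\subseteq gB$ with $\mu(A)\ge\lambda'$ is a key for $g$.
\end{quote}
To prove this we may take $g=1$. By the definition of $R_*$, eventually all such $A$ have $R(A)\ge R_*-\delta$. The nonnegative integer $\rk(B\cap F\mid S)-\rk(A\cap F\mid S)$ then has mean at most $2\delta$. So with probability at least $1-2\delta$ it vanishes, in which case $B\cap F\subseteq\cl(S\cup A)$. Since $\PP(y\in F)\ge\theta(s)+\beta-\delta$ for $y\in B$, we obtain \eqref{eq:key}.

\medskip\noindent\textbf{Step 3: many translates of $B$ overlap it.}
We show that for some constant $\lambda>0$, the set
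\begin{equation}\label{eq:Sigma}
\Sigma=\{g\in G:\mu(B\cap gB)\ge\lambda\}\qquad\text{satisfies}\qquad|\Sigma|\ge\lambda|G|/d.
\end{equation}

Let $z_1,\dots,z_{k_0}$ be independent and uniform in $B$, where $k_0=\lceil4|Z_0|/\beta\rceil$, and put $V_\ell=\{z_h:h<\ell\}$. The elements $z_\ell$ that lie in $F\setminus\cl(S\cup V_\ell)$ are independent over $S$ in the matroid, so there are at most $|Z_0|$ of them. Each $z_\ell$ lies in $F\setminus\cl S$ with probability at least $\beta/2$. Hence for some $\ell$,
\[
\PP\big(z_\ell\in\cl(S\cup V_\ell)\setminus\cl S\big)\ge\beta/4.
\]
Adding the elements of $V_\ell$ one at a time, we find an $h<\ell$ with
\[
\PP\big(z_\ell\in\cl(S\cup V_h\cup\{z_h\})\setminus\cl(S\cup V_h)\big)\ge\beta/(4k_0).
\]
The set $V_h$ is independent of $(z_h,z_\ell)$ and satisfies $\PP(U\subseteq V_h)\le(k_0\alpha/\mu(B))^{|U|}$. So Lemma~\ref{lem:spread} and Jensen's inequality let us remove it. Writing $u(y,z)=\Delta(y,\{z\})$, we obtain a constant $c_0>0$ with
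\[
\sum_{y,z\in B}u(y,z)\ge c_0|B|^2.
\]
By \eqref{eq:russo} and \eqref{eq:deriv}, $\sum_zu(y,z)\le K_0/\alpha$ for each $y$. Hence $\sum_{y,z}u(y,z)^2\le K_0d/\alpha^2$.

Let $g$ be uniform in $G$, and put $f(y,z)=\PP(y,z\in gB)$. Then $\sum f^2=\EE|B\cap gB|^2$. Since $u$ is $G$-invariant, $\sum fu\ge c_0|B|^2$. The Cauchy--Schwarz inequality gives
\[
\EE\,\mu(B\cap gB)^2\ge\frac{c_0^2\,\mu(B)^4}{K_0d}\ge\frac{2\lambda}{d}
\]
for a constant $\lambda>0$. By transitivity, $\EE\,\mu(B\cap gB)=\mu(B)^2/d\le1/d$. So the elements outside $\Sigma$ contribute at most $\lambda/d$ to the second moment, while those in $\Sigma$ contribute at most $|\Sigma|/|G|$. This proves \eqref{eq:Sigma}.

\medskip\noindent\textbf{Step 4: chains of overlaps reach far.}
We claim that for every constant $L$ there is a constant $N$ such that eventually
\begin{equation}\label{eq:far}
\mu(\Sigma^NB)\ge L.
\end{equation}
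The set $\Sigma$ is symmetric and contains the identity. Let $H$ be the group it generates, and put $N=3\lceil L/\lambda\rceil$.

If $\Sigma^N\ne H$, there are elements $g_h$ of word length exactly $3h$ for $0\le h<N/3$. The sets $g_h\Sigma\subseteq\Sigma^N$ are disjoint, so $|\Sigma^N|\ge L|G|/d$ by \eqref{eq:Sigma}. For $y\in B$, the map $g\mapsto gy$ has fibers of size $|G|/n$. Hence $|\Sigma^Ny|\ge Ln/d$, which gives \eqref{eq:far}.

If $\Sigma^N=H$, the set $U=HB$ has at most $[G:H]\le d/\lambda$ translates. Then $\kappa(G,d)\le\max\{\mu(U),1/\lambda\}$, and \eqref{eq:far} follows because $\kappa(G,d)\to\infty$.

Now put $\zeta=\pi/(2|Z_0|)$, choose $L$ with $e^{-\zeta L}\le\delta$, and take the corresponding $N$. A given element is missed by $\lceil\zeta d\rceil$ independent random translates of $\Sigma^NB$ with probability at most $e^{-\zeta L}$. As $d\to\infty$, we can therefore fix a set $\Gamma\subseteq G$ with
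\begin{equation}\label{eq:seeds}
|\Gamma|\,|Z_0|\le\pi d,\qquad|\Gamma\Sigma^NB|\ge(1-\delta)n.
\end{equation}

\medskip\noindent\textbf{Step 5: passing a key across an overlap.}
Put $t=\pi/N$ and $\xi=\delta/N$, and take the corresponding $\gamma,k$ from Proposition~\ref{prop:sprinkle}. Let $g\in G$, $\sigma\in\Sigma$ and $D=gB\cap g\sigma B$, so that $\mu(D)\ge\lambda$. For sets $A$ and $Y$, define
\begin{equation}\label{eq:next}
A'=\big\{y\in D:\ \PP_S\big(y\in\cl(S\cup Y\cup A)\big)\ge1-3\pi\big\}.
\end{equation}
We claim that eventually, for all $g,\sigma$ and every key $A$ for $g$, the set $A'$ is a key for $g\sigma$ with probability at least $1-\xi$ over $Y=S_t$.

Let $y$ be uniform in $D$, and form $V$ from copies of $T=\{y\}$ as in Lemma~\ref{lem:pin}. For $i=(y,V)$, put
\[
\cA_i=\{Q:y\in\cl(Q\cup gZ_0)\cap\cl(Q\cup A)\},\qquad\cB_i=\{Q:y\in\cl(Q\cup gZ_0\cup V)\}.
\]
Condition (1) of Proposition~\ref{prop:sprinkle} holds since $\theta(a)\ge c$, and (3) holds by Lemma~\ref{lem:pin}. For (2) we use the maximality of $\beta$. Eventually, for every set of size at most $|Z_0|+k$, the elements to which it gives gain above $\beta+\delta$ have mass at most $\delta\lambda$. They form at most a $\delta$-fraction of $D$, so
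\[
\PP_{i,S}(S\in\cB_i)\le\theta(s)+\beta+2\delta.
\]
Subtracting \eqref{eq:key} gives $\PP_{i,S}(S\in\cB_i\setminus\cA_i)\le5\delta\le\varepsilon$. The proposition now shows that $\mu(A')\ge\gamma\lambda$ with probability at least $1-\xi$. Since $A'\subseteq g\sigma B$, the claim follows from $(*)$.

\medskip\noindent\textbf{Step 6: the contradiction.}
Let $Y_1,\dots,Y_N$ be copies of $S_t$, independent of each other and of $S$. For every path $(g_0,\sigma_1,\dots,\sigma_N)$ with $g_0\in\Gamma$ and $\sigma_h\in\Sigma$, put $g_h=g_{h-1}\sigma_h$ and $A_0=g_0Z_0$. Define $A_h$ by \eqref{eq:next} from $(g_{h-1},\sigma_h,A_{h-1},Y_h)$. Thus $A_h$ depends only on the path and on $Y_1,\dots,Y_h$. Let
\[
W_0=\Gamma Z_0\cup Y_1\cup\dots\cup Y_N,
\]
and let $W$ be the union of $W_0$ and of all the sets $A_h$, over all paths. The set $W$ is independent of $S$.

By \eqref{eq:seeds}, $\EE|W_0|\le\pi d+Ntd=2\pi d$. Condition on $Y_1,\dots,Y_N$, and list the elements of all the sets $A_1$, then those of all the sets $A_2$, and so on. By \eqref{eq:next}, Lemma~\ref{lem:chain} applies to this list with $3\pi$ in place of $\pi$, whether or not the sets are keys. Therefore
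\[
\EE\rk(W\mid S)\le5\pi d.
\]

By Step 5, for each fixed path, $A_N$ is a key for $g_N$ with probability at least $1-N\xi=1-\delta$. Each $y\in\Gamma\Sigma^NB$ lies in $g_NB$ for some path, and so has $\PP(y\in\cl(S\cup W))\ge\theta(s)+\beta-4\delta$. For uniform $y\in[n]$, \eqref{eq:seeds} and \eqref{eq:cheap} now give
\[
\theta(s)+\beta-5\delta\ \le\ \PP\big(y\in\cl(S\cup W)\big)\ \le\ \theta(s+w)+5\pi/w.
\]
Since $5\delta\le\beta/2$ and $5\pi/w=\beta/4$, passing to the limit contradicts \eqref{eq:w}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the theorem fails for some $\eta$, there is a sequence of counterexamples with $\kappa(G,d)\to\infty$. Apply Theorem~\ref{thm:matroid} to their algebraic matroids.

In case (a), $\rho\ge q_{1+\eta}$, so each coordinate is undetermined with probability $o(1)$. The fiber dimension $d-\rk S$ is at most the number of undetermined elements of a fixed basis, so its mean is $o(d)$. In case (b), eventually $\rho\le q_{1-\eta/2}$, so each coordinate is determined with probability $o(1)$. In both cases Markov's inequality gives the stated conclusion, a contradiction.
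\end{proof}

\subsection{The Converse}
\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose a nonempty $U$ with $|U|\le Kn/d$ and $e(U)\le Kd$. Let $\X$ be the span of the indicator vectors of its translates. Then $\dim\X\le Kd$. The supports of a basis chosen from these vectors cover $[n]$, so $\dim\X\ge n/|U|\ge d/K$.

Every coordinate lies in a translate of $U$, and it is undetermined if the sample misses that translate. This happens with probability $(1-\rho)^{|U|}\ge4^{-\rho|U|}\ge4^{-sK^2}$.
\end{proof}

The orthogonal projection onto this space commutes with $G$, so its diagonal is constant and its coherence is minimal. Coherence therefore does not detect the obstruction.

\section{Time Signals, Doubly Transitive Models, and Arrays}
\subsection{Computing the Block Gap}
\begin{proof}[Proof of Theorem~\ref{thm:examples}]
In each case we show that $\kappa(G,d)\to\infty$.

(i) A transitive abelian permutation group has order $n$. So $e=e(U)$, the index of the stabilizer of $U$, divides $n$. Since $|U|\ge n/e$,
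\[
\kappa(G,d)\ge\min_{e\mid n}\max\{d/e,\ e/d\}.
\]

(ii) If $1<|U|<n$, the translates of $U$ are the blocks of a $2$-design, and Fisher's inequality gives $e(U)\ge n$. The same bound holds for $|U|=1$. Hence $\kappa(G,d)=\min\{d,n/d\}$.

(iii) Suppose that $\kappa(G,d)\le K$ along a subsequence, and let $U$ attain the minimum. Then $n/(Kd)\le|U|\le Kn/d$. The stabilizer of $U$ meets each factor $\Sym(m)$ in a subgroup of index at most $Km^k$, which is less than $\binom m{k+1}$ for large $m$. For large $m$, a subgroup of index less than $\binom m{k+1}$ contains the alternating group on all but at most $k$ points \cite[Theorem 5.2B]{DM}. Thus $U$ is a union of orbits of the product of these alternating groups. There are boundedly many such orbits, each of size $\Theta(m^j)$ for some $0\le j\le k$. Along a further subsequence, $|U|=\Theta(m^j)$ for one $j$. Then $d=\Theta(m^{k-j})$, contrary to the hypothesis.
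\end{proof}

\subsection{Parametric Shift-Invariant Signals}
We show that the tangent spaces of $\X$ approach a space of bandlimited signals. The fixed point argument used for this is classical; compare \cite{Serre}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Translate the tangent spaces at smooth points of $\X$ to the origin, and let $\mathcal T$ be the closure of this set in the Grassmannian. The set is constructible, so its Zariski and Euclidean closures agree. The variety $\mathcal T$ is projective and unirational, and the shift $\sigma$ acts on it.

By functorial resolution of singularities \cite[Chapter 3]{Kollar}, $\sigma$ lifts to a smooth projective variety $\mathcal T'$ with a birational morphism to $\mathcal T$. A smooth projective unirational variety has $H^i(\mathcal T',\mathcal O)=0$ for $i>0$ \cite{Serre}. So the alternating sum of the traces of $\sigma$ on the groups $H^i(\mathcal T',\mathcal O)$ is $1$. By the holomorphic Lefschetz theorem \cite{AB}, this sum is zero for an automorphism without fixed points. Hence $\sigma$ fixes a point of $\mathcal T'$, and its image is a shift-invariant $d$-dimensional subspace $L\in\mathcal T$.

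The projection onto $L$ is circulant, so its diagonal entries equal $d/n$. By continuity, $\coh(\X)\le d/n$. The reverse inequality holds because every projection of rank $d$ has trace $d$.

The shift has distinct eigenvalues, so $L$ is spanned by $d$ columns of the Fourier matrix. For prime $n$, Chebotar\"ev's theorem says that all minors of that matrix are nonzero; see \cite{Tao}. So no Pl\"ucker coordinate vanishes identically on $\mathcal T$. Every projection of $\X$ to $d$ coordinates therefore has invertible differential at a generic point, and is generically finite.
\end{proof}

\section{Conclusion}
In the compressed regime, whether a transitive symmetry forces reconstruction at the Nyquist rate is decided by the block gap. Two questions remain. First, the proof passes to limits and gives no explicit bound on $K$ in terms of $\eta$. Second, Theorem~\ref{thm:main} recovers almost all coordinates. It would be interesting to know whether a block gap growing fast enough, perhaps faster than a power of $\log n$, makes the whole fiber finite at the same rate.

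\appendix
\section{Boosters and a Second Moment Bound}
We use Bourgain's sharp threshold theorem \cite{Bourgain}, in the form given in \cite[Theorem 3 and the paragraph following it]{FHPS}. It assumes no symmetry. Let $P_q$ be the law of a random subset of $[n]$ that contains each element independently with probability $q$.

\begin{Thm}[Bourgain]\label{thm:bourgain}
For all $c,C>0$ there are $\tau,q_0>0$ and $j_0\in\mathbb N$ with the following property. Let $\cA$ be increasing and $0<q\le q_0$. Suppose that $c\le P_q(\cA)\le1-c$ and $q\,\frac{\mathrm d}{\mathrm dq}P_q(\cA)\le C$. Then, with probability at least $\tau$, a $P_q$-random set contains a set $T$ with $|T|\le j_0$ and
\[
P_q(\{A:A\cup T\in\cA\})\ge P_q(\cA)+\tau.
\]
\end{Thm}

For $t\le v$, one obtains $S_t$ by keeping each element of $S_v$ with probability $q_t/q_v\ge t/v$. So for every family $\mathcal F$ of sets of size at most $j$, and all $t,v>0$,
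\begin{equation}\label{eq:thin}
\PP(S_t\text{ contains a member of }\mathcal F)\ge\min\{1,t/v\}^j\ \PP(S_v\text{ contains a member of }\mathcal F).
\end{equation}

Hatami \cite{Hatami} showed that a bounded set can raise the probability of an increasing event with bounded influence to nearly one. We need such a set to occur in a random sample, and we obtain this by iterating Theorem~\ref{thm:bourgain}.

\begin{Lem}\label{lem:boost}
Given $(a,b,c,\pi)$ with $0<a<b$ and $c,\pi\in(0,1)$, there are $j\in\mathbb N$ and $\gamma,\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$ and $\cA$ is increasing with $\PP(S_a\in\cA)\ge c$, then with probability at least $\gamma$, the set $S_1$ contains a set $T$ with
\[
|T|\le j,\qquad\PP_{S_b}(S_b\cup T\in\cA)\ge1-\pi,
\]
where $S_b$ is an independent sample.
\end{Lem}
\begin{proof}
For a fixed set $T$, put $p_T(v)=\PP(S_v\cup T\in\cA)$ and
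\[
\psi(T)=\max_{a\le v\le b}\left(p_T(v)-2\,\frac{v-a}{b-a}\right)\in[c,1].
\]
The expression is negative at $b$. So the maximum is attained at some $v<b$, and $p_T'(v)\le2/(b-a)$.

Suppose that $p_T(b)<1-\pi$. Then $c\le p_T(v)\le1-\pi$. In terms of $q=q_v$, for small $\alpha$,
\[
q\,\frac{\mathrm dp_T}{\mathrm dq}=\frac{q}{\alpha(1-q)}\,p_T'(v)\le\frac{4b}{b-a}.
\]
Theorem~\ref{thm:bourgain} applies to $\{A:A\cup T\in\cA\}$, with constants $\tau,j_0$ that do not depend on $T$. So, with probability at least $\tau$, a fresh copy of $S_b\supseteq S_v$ contains a set $T'$ with $|T'|\le j_0$ and $\psi(T\cup T')\ge\psi(T)+\tau$.

Start with $T=\emptyset$ and repeat this step as long as $p_T(b)<1-\pi$. Since $\psi\le1$, at most $N=\lceil1/\tau\rceil$ successful steps are needed. Thus $S_{Nb}$ contains a suitable set of size at most $j=Nj_0$ with probability at least $\tau^N$. Now apply \eqref{eq:thin}.
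\end{proof}

The last lemma is a standard second moment calculation for spread distributions; compare \cite{MNSZ}.

\begin{Lem}\label{lem:spread}
Let $0<s\alpha\le1$. Let $T$ be a random set, independent of $S_s$, with $|T|\le j$ and $\PP(U\subseteq T)\le(C\alpha)^{|U|}$ for all $U$. Then for every family $\cE$,
\[
\PP(S_s\cup T\in\cE)^2\le(1+2C/s)^j\ \PP(S_s\in\cE).
\]
The hypothesis holds with $C=1$ for any subset of size at most $j$ selected from an independent copy of $S_t$ with $t\le1$.
\end{Lem}
\begin{proof}
Put $q=q_s\ge s\alpha/2$. The law of $S_s\cup T$ has density $f(A)=\EE_T[\mathbf 1_{T\subseteq A}\,q^{-|T|}]$ with respect to the law of $S_s$. For an independent copy $T'$ of $T$,
\[
\EE f(S_s)^2=\EE\,q^{-|T\cap T'|}\le\EE_T\sum_{U\subseteq T}q^{-|U|}\,\PP(U\subseteq T')\le(1+2C/s)^j.
\]
The Cauchy--Schwarz inequality gives the bound. For the last statement, note that $\PP(U\subseteq S_t)\le\alpha^{|U|}$.
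\end{proof}

\end{document}
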